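# Steiner wheels and the dominant of the Steiner tree polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which graphs and terminal sets the bidirected cut relaxation describes the dominant of the Steiner tree polytope. We answer this for 2-node connected graphs in two cases. In the first there are at most four terminals, and the graph is otherwise arbitrary. In the second the number of terminals is arbitrary, and every component induced by the Steiner nodes is a single node or is adjacent to at most three terminals. In both cases the relaxation is exact if and only if the graph has no Steiner wheel, a rooted minor on seven nodes. For at most four terminals we prove more: a graph with no Steiner wheel has $k$ edge-disjoint Steiner trees if and only if it can be oriented with $k$ arc-disjoint paths from one terminal to each of the others.

*Keywords:* Steiner tree; Polytope; Bidirected cut relaxation; Rooted minor; Tree packing

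## 1. Introduction

Let $G=(V,E)$ be a connected graph and $S\subseteq V$ a set of at least two *terminals*. The other nodes are *Steiner nodes*, and a *Steiner tree* is a tree of $G$ containing $S$. We write DSTP$(G,S)$ for the set of vectors that dominate a convex combination of incidence vectors of Steiner trees.

Fix $r\in S$. The *bidirected cut relaxation* BCR$(G,S)$ consists of the vectors $x\in\mathbb R^E_+$ such that each $x(e)$ can be shared between the two directions of $e$ so that every other terminal, taken separately, can receive a unit flow from $r$. It contains DSTP$(G,S)$ and does not depend on $r$ [14]. Its inequalities in the edge variables are known as Prodon inequalities (see [8]), and they imply the Steiner partition inequalities of Chopra and Rao [6].

A basic question is when such inequalities give a complete description. Didi Biha, Kerivin and Mahjoub [8] prove that the Steiner partition inequalities suffice on series–parallel graphs with suitably placed terminals. For 2-trees they conjecture a sufficient condition in terms of excluded minors, and their examples show that the position of the terminals matters. For BCR$(G,S)$, exactness is known when $|S|=2$, when $S=V$ [9], and when $G$ is series–parallel [12,13,19]. The standard small examples of failure are both carried by the cube with one node deleted (see [22]). One has four terminals and supports the smallest wheel inequality of Chopra and Rao [7]. The other has three terminals and is the butterfly network of [2].

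In this paper we show that, in two classes of instances, these examples account for every failure. A *Steiner wheel* consists of three Steiner nodes $v_1,v_2,v_3$ and four disjoint node sets $R_0,\dots,R_3$, avoiding these nodes and inducing connected subgraphs, such that

- $R_0$ is adjacent to $v_1$, $v_2$ and $v_3$;
- for $i=1,2,3$, the set $R_i$ contains a terminal and is adjacent to both nodes $v_j$ with $j\ne i$.

The set $R_0$ may or may not contain a terminal.

**Theorem 1.1.** *Let $G$ be 2-node connected, and suppose that*

(a) *$|S|\le4$, or*

(b) *every component of $G-S$ is a single node or is adjacent to at most three terminals.*

*Then* DSTP$(G,S)=$ BCR$(G,S)$ *if and only if $G$ has no Steiner wheel.*

The "only if" part needs neither (a) nor (b), and the "if" part does not need 2-node connectivity. Case (a) follows from a packing theorem.

**Theorem 1.2.** *Suppose that $|S|\le4$ and that $G$ has no Steiner wheel. Then $G$ has $k$ edge-disjoint Steiner trees if and only if it has an orientation with $k$ arc-disjoint paths from $r$ to each other terminal.*

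The closest earlier results are sufficient conditions. Yin et al. [23] show that network coding does not improve multicast throughput in graphs with no $K_4$ minor. Bang-Jensen, Frank and Jackson [3] pack arborescences under a degree condition at the Steiner nodes. Vicari [22] proves that the relaxation becomes exact for three terminals once degree constraints are added. Feldmann et al. [11] show that it agrees with the hypergraphic relaxation when no Steiner node has three Steiner neighbours, although both may then be inexact. For bounds on the integrality gap in general graphs, see [4,17].

Section 2 gives the tools for finding a Steiner wheel and proves necessity. Section 3 treats four terminals. Sections 4 and 5 treat case (b), and Section 6 contains concluding remarks.

Graphs may have parallel edges. For $U\subseteq V$, we denote by $E(U)$ the set of edges with both ends in $U$. For a vector $x$ and a set $F$, we put $x(F)=\sum_{e\in F}x(e)$.

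## 2. Orientations and Steiner wheels

As in [5,14], we use one orientation for each terminal. A *$k$-system* on a graph $M$ is a family $(D_t)_{t\in S}$ of orientations, with in-degree functions $\rho_t$, such that $\rho_t(v)+k[v=t]$ is independent of $t$ for every node $v$. Here $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise. Summing over a node set $U$ shows that

$$\rho_t(U)+k[t\in U]\ \text{ is independent of } t, \tag{2.1}$$

where $\rho_t(U)$ counts the arcs of $D_t$ entering $U$.

**Lemma 2.1.** *In a $k$-system, $D_t$ has $k$ arc-disjoint paths from $t$ to each other terminal. Conversely, an orientation with this property for one terminal extends to a $k$-system.*

**Proof.** The first statement follows from (2.1) and Menger's theorem. Given $D_r$, obtain $D_t$ by reversing $k$ arc-disjoint paths from $r$ to $t$. □

Hence a rational vector $x$ is in BCR$(G,S)$ if and only if, for some $k$, the graph with $kx(e)$ copies of each edge $e$ has a $k$-system. Taking copies of edges creates no Steiner wheel.

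**Proposition 2.2.** *If $G$ is 2-node connected and has a Steiner wheel, then* DSTP$(G,S)\ne$ BCR$(G,S)$.

**Proof.** Enlarge $R_0,\dots,R_3$ until they cover every component of $G-\{v_1,v_2,v_3\}$ that they meet. The *rim sets* are $R_1,R_2,R_3$ and the remaining components that contain a terminal. Let $n$ be their number. Select two edges from each rim set to two distinct nodes $v_j$, with $j\neq i$ for $R_i$, and give them weight 2. Select one edge from $R_0$ to each $v_j$, with weight 1. All other weights are 0.

Let $x$ be $1/2$ on the selected edges, 2 inside $R_0$ and inside each rim set, and 0 elsewhere. Direct the selected edges out of $R_0$ and into the rim sets, and share the other edges equally. A node $h\in R_0$ can then send a unit flow to any terminal. Lemma 2.1, applied to $S\cup\{h\}$, gives $x\in$ BCR$(G,S)$. The weight of $x$ is $2n+3/2$.

A Steiner tree in the support of $x$ uses a selected edge at each rim set. If it uses exactly one at each, it contains two of the nodes $v_j$ and must join them through $R_0$. In either case its weight is at least $2n+2$. Thus $x\notin$ DSTP$(G,S)$. □

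To find wheels we use a result of Kriesell and Mohr [15, Lemma 1], in the following form. Let $Q_1,\dots,Q_6$ be paths such that $Q_i$ joins $z_i$ to $z_{i+1}$ and nonconsecutive paths are disjoint, with indices modulo 6. Then their union contains disjoint connected sets $Z_i\ni z_i$ such that $Z_i$ is adjacent to $Z_{i+1}$. To obtain this from their statement on Kempe chains, give colour $i$ to the nodes of $Q_i$ not on $Q_{i+1}$, and contract the monochromatic edges.

**Lemma 2.3.** *For distinct $i,j\in\{1,2,3\}$, let $P_{ij}$ be a path from a node $v_i$ to a terminal $t_j$. Suppose that*

(i) *$P_{ij}$ and $P_{i'j'}$ are disjoint whenever $i\ne i'$ and $j\ne j'$;*

(ii) *some connected set $R_0$, disjoint from the paths, is adjacent to $v_1,v_2,v_3$;*

(iii) *for each $i$, no terminal lies on both paths starting at $v_i$.*

*Then there is a Steiner wheel.*

**Proof.** If the two paths ending at $t_j$ share another terminal, cut both at that terminal. We may therefore assume that each terminal other than $t_1,t_2,t_3$ lies on at most one path. Apply the result above to the sequence $v_1,t_2,v_3,t_1,v_2,t_3$.

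In the union of the paths, take a path through the set containing $v_i$ that joins its two neighbouring sets. Join $v_i$ to this path inside its own set. The meeting node $w_i$ equals $v_i$ or has degree at least three in the union, so it is a Steiner node. Add the three branches at $w_i$ to the two neighbouring sets and to $R_0$, respectively. This gives a Steiner wheel on $w_1,w_2,w_3$. □

Call $M$ *minimal* if it has a $k$-system but loses this property when any edge is deleted. Consider any $k$-system on a minimal graph. For a nonisolated node $h$, let $U_t(h)$ be the set of nodes from which $h$ is reachable in $D_t$. An edge $(h,v)$ is *blocked for $t$ at $h$* if $v\notin U_t(h)$. Reversing a directed closed trail of $D_t$ gives another $k$-system and does not change these sets. We have the following properties.

**(M1)** *No edge has the same direction in all the $D_t$.* Such an edge could be deleted.

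**(M2)** *No arc of $D_t$ enters $t$, and $t\in U_t(h)$.* By Lemma 2.1 and minimality, every arc of $D_t$ lies on a path starting at $t$.

**(M3)** *Every edge at $h$ is blocked at $h$ for some terminal.* Otherwise, reversing cycles would direct it towards $h$ in every $D_t$.

**(M4)** *If a terminal $q$ lies in $U_t(h)$, then $U_q(h)\subseteq U_t(h)$.* No arc of $D_t$ enters $U_t(h)$, so by (2.1) no arc of $D_q$ does.

**Lemma 2.4.** *Let $M$ be minimal with no Steiner wheel. Let $t_1,t_2,t_3$ be terminals, and put $U_i=U_{t_i}(h)$. Suppose that, for each $i$, an edge $(h,v_i)$ is blocked at $h$ for $t_i$ and not for the other two. Then for all $i\ne j$ there is a path $P_{ij}$ from $v_i$ to $t_j$ in $U_j\setminus U_i$. Moreover, for some $i$ the two paths from $v_i$ share a terminal $q\notin\{t_1,t_2,t_3\}$, and $U_q(h)\subseteq U_j$ for both $j\neq i$.*

**Proof.** After reversing a cycle if necessary, $D_{t_j}$ directs $(h,v_i)$ towards $h$. The arcs of $D_{t_i}$ that are reversed in $D_{t_j}$ form a flow from $t_i$ to $t_j$. This flow contains the arc from $h$ to $v_i$, which lies on no directed cycle. Hence it contains a path from $v_i$ to $t_j$. The path avoids $U_i$ because $v_i\notin U_i$. It lies in $U_j$ because its reverse is directed in $D_{t_j}$.

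These paths satisfy (i) and (ii) of Lemma 2.3 with $R_0=\{h\}$, so (iii) fails. The shared terminal lies in two of the sets $U_i$, while each $t_j$ lies in only one. The last assertion follows from (M4). □

## 3. DSTP$(G,S)$ with at most four terminals

In this section we prove Theorem 1.2. Necessity is clear. For sufficiency we may assume $|S|=4$, since joining a new terminal to an old one by $k$ parallel edges creates no Steiner wheel. Let $M$ be a minimal subgraph with a $k$-system. We try to split its nodes until it falls into $k$ trees.

The *label* of an edge at its end $v$ is the set of terminals $t$ such that $D_t$ directs it towards $v$. We attach this label to the half-edge at $v$, and write sets of terminals as words. The two labels of an edge are complementary and nonempty. An edge is *even* if both have size two. A terminal $t$ is *alone* on an edge if one of its labels is $t$. By (M1),

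$$\text{a directed closed trail of } D_t \text{ has no edge on which } t \text{ is alone.} \tag{3.1}$$

At each terminal $t$, add $k$ *dummy* half-edges with label $t$. A *cell* is a nonempty set of half-edges at one node in whose labels the four terminals occur equally often. This common number is its *depth*. By the definition of a $k$-system, the half-edges at any nonisolated node form a cell. A cell is *divisible* if it can be partitioned into two cells.

**Lemma 3.1.** *For any $k$-system on $M$, an indivisible cell either has depth one or, for some naming $a,b,c,d$ of the terminals, has the labels*

$$\text{(I)}\quad ab,\ ac,\ bc,\ d,\ d\qquad\text{or}\qquad\text{(II)}\quad ab,\ ac,\ bcd,\ d.$$

*In case* (II), *one of the edges labelled $ab$ and $ac$ is blocked for $d$ at the node of the cell.*

**Proof.** Consider the cone of nonnegative weightings of the proper nonempty subsets of $S$ that cover all terminals equally. Its extreme rays are supported on the minimal balanced collections. For four elements these are listed by Shapley [21]. Up to renaming, they are the partitions, the collections in (I) and (II), and

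$$\{abd,acd,bc\},\qquad\{abc,abd,acd,bcd\},\qquad\{ab,ac,ad,bcd\}.$$

We show that none of the last three occurs among the labels at a node $h$. Write $U_t=U_t(h)$.

In the first two, (M3) shows that $abd$ is blocked for $c$ and $acd$ for $b$. Also $bcd$ is blocked for $a$. In the first collection we may assume by symmetry that $bc$ is blocked for $a$. Lemma 2.4, applied to $a,b,c$, gives $U_d\subseteq U_b$ or $U_d\subseteq U_c$. Then $acd$ or $abd$ is blocked for $d$, which is impossible.

In the third, $bcd$ is blocked for $a$. For distinct $s,t\in\{b,c,d\}$, write $s\to t$ if $as$ is blocked for $t$. By (M3), an arrow leaves each of $b,c,d$.

- Suppose two arrows are opposite, say $b\to c$ and $c\to b$. Apply Lemma 2.4 to $a,b,c$. The edge $bcd$ shows that $U_d\not\subseteq U_a$, so $U_d\subseteq U_b\cap U_c$. Then $ad$ is blocked for no terminal, contrary to (M3).
- Otherwise the arrows form a directed triangle, and Lemma 2.4 applies to $b,c,d$. It implies that one of $ab,ac,ad$ is blocked for $a$, which is impossible.

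Now take an indivisible cell. If its labels include a partition or the collection (II), those half-edges form the whole cell. Otherwise its multiplicity vector is a combination of rays of type (I). Two different collections of that type together contain two complementary pairs, so only one ray occurs. Indivisibility then gives (I).

Finally, suppose that in case (II) neither $ab$ nor $ac$ is blocked for $d$. By (M3), Lemma 2.4 applies to $a,b,c$. It gives $U_d\subseteq U_b$ or $U_d\subseteq U_c$, so $ac$ or $ab$ is blocked for $d$ after all. □

In particular, a cell is divisible if its depth is at least three. It is also divisible if its depth is two and two terminals occur in exactly the same half-edges.

Choose a $k$-system on $M$ and a partition of all half-edges into cells so that the number of cells is maximum. Subject to this, let the number of even edges be minimum. All cells are then indivisible. Let $\tilde M$ be the graph whose nodes are the cells and whose edges are those of $M$.

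Suppose every cell has depth one. In $D_t$, the $k$ cells containing a dummy of $t$ have in-degree 0, and all others have in-degree 1. Counting edges shows that a component of $\tilde M$ containing a dummy is a tree with exactly one dummy of each terminal. The $k$ such components give $k$ edge-disjoint Steiner trees. It remains to exclude cells of depth two.

We use the following operation. Let $Q$ be a directed cycle of $D_t$ in $\tilde M$, or a directed path between two distinct cells at the same node. In both cases $Q$ is a closed trail of $M$. To *switch $Q$ for $t$* is to reverse it in $D_t$ and, if it is a path, to merge its end cells. This gives a $k$-system and a partition into cells. Even edges of $Q$ cease to be even. Our extremal choice therefore implies the following.

**(S1)** If $Q$ is a cycle, no cell becomes divisible, and not all edges of $Q$ are even.

**(S2)** If $Q$ is a path, at most one of the resulting cells is divisible. If one is, not all edges of $Q$ are even.

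For distinct terminals $s,t$, an *$(s,t)$-exit* is a half-edge whose label contains $t$ but not $s$. Starting with a nondummy exit, we construct an *$(s,t)$-path* in $\tilde M$. Each cell is entered through a half-edge whose label contains $s$ but not $t$, so the cell has an exit. We choose it by this rule.

- If possible, take an exit whose label is disjoint from the entry label. Its label is then contained in the previous exit label.
- Otherwise call the cell a *bend*, and take an exit that is blocked for $s$ if there is one, and any exit if not.

We stop when the chosen exit is a dummy, which happens at the node $t$.

The walk is directed in $D_s$, and its reverse is directed in $D_t$. By (3.1), any part of it that is a closed trail of $M$ has only even edges. By (S1), it therefore repeats no cell, and the construction terminates.

**Lemma 3.2.** *Suppose that $Q$ contains both edges of an $(s,t)$-path at a bend, consecutively, and that $Q$ is switched for $s$ or for $t$. Then the bend becomes divisible.*

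**Proof.** A bend has depth two. If one of its labels contains both $s$ and $t$, then after the switch these terminals occur in the same half-edges, and we are done.

Otherwise, name the terminals $a',b',c',d'$ as in Lemma 3.1 for this cell. One of $s,t$ is $d'$. If $t=d'$, the exit labelled $d'$ is disjoint from the entry label. If the entry label is $d'$, every exit is disjoint from it. Neither happens at a bend. Hence the cell has type (II), $s=d'$, $t=a'$, and the entry label is $b'c'd'$.

Now $t$ is alone on the entry edge. By Lemma 3.1, the chosen exit is blocked for $s$. So $Q$ is directed in neither $D_t$ nor $D_s$, and this case does not occur. □

**Proof of Theorem 1.2.** Suppose that a cell $\eta$ at a node $h$ has depth two, and name the terminals as in Lemma 3.1. Let $e_b$ and $e_c$ be its edges labelled $ac$ and $ab$. Let $e_a$ be its edge labelled $bc$ or $bcd$. For distinct $s,t\in\{a,b,c\}$, let $P_{st}$ be an $(s,t)$-path leaving $\eta$ by $e_s$. The nodes *visited* by $P_{st}$ are the nodes of its cells other than $\eta$.

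*Claim 1. No path $P_{st}$ visits $h$.*

Otherwise an initial part of $P_{st}$ joins $\eta$ to another cell at $h$, and all its edges are even. Switch it for $s$. The merged cell has depth at least three, so it is divisible. This contradicts (S2).

*Claim 2. If $s\ne s'$ and $t\ne t'$, then $P_{st}$ and $P_{s't'}$ visit no common node.*

We have $t'=s$ or $t=s'$, and by symmetry we assume $t'=s$. Let $s''$ be the third element of $\{a,b,c\}$ besides $s$ and $s'$. Suppose the claim fails. Let $p'$ be the first cell of $P_{st}$ whose node is visited by $P_{s's}$, and let $p''$ be the first cell of $P_{s's}$ at that node. Let $Q'$ and $Q''$ be the initial parts of the two paths ending at $p'$ and $p''$.

The reverse of $Q''$ followed by $Q'$ is a directed path or cycle $Q$ of $D_s$. Switching it for $s$ makes $s$ and $s'$ occur in the same half-edges of $\eta$, so $\eta$ becomes divisible. By (S1), (S2) and Lemma 3.2, it follows that $p'\neq p''$, that the merged cell is indivisible, and that no inner cell of $Q'$ or $Q''$ is a bend.

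Thus the exit labels along $Q'$ form a decreasing chain, and so do those along $Q''$. Let $X$ and $Y$ be the last ones, respectively, before the switch. By (3.1), the label of $e_s$ at $\eta$ is $s's''$, and $Y\neq\{s\}$. Hence

$$\emptyset\neq X\subseteq\{s',s''\},\qquad\{s\}\subsetneq Y\subseteq\{s,s'',d\}.$$

If $d\in Y$, then $Q$ is also directed in $D_d$. The edge $e_s$ is then blocked at $h$ for no terminal, contrary to (M3). So $Y=\{s,s''\}$.

If $s'\in X$, the reverse of $Q$ is directed in $D_{s'}$. By (3.1), $X=\{s',s''\}$ and the label of $e_{s'}$ at $\eta$ is $ss''$. All edges of $Q$ are then even, contrary to (S2).

Therefore $X=\{s''\}$. The entry labels at $p'$ and $p''$ are $ss'd$ and $s'd$, and the switch interchanges them. Exchanging these two half-edges divides the merged cell, a contradiction. This proves Claim 2.

By Claim 2, $P_{st}$ visits no terminal of $\{a,b,c\}$ other than $t$. So only $d$ can be a terminal visited by both paths that start with $e_s$.

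*Claim 3. Suppose both paths starting with $e_s$ visit $d$. Then $\eta$ has type* (II) *and $s=a$. The two paths coincide up to their last cell at $d$, with all exit labels equal to $bcd$, and they leave that cell by the same edge.*

Take $t\in\{b,c\}\setminus\{s\}$. By Claim 1, $h\neq d$, so $\eta$ has a nondummy half-edge $f$ labelled $d$. Let $R$ be a $(t,d)$-path starting with $f$, and let $p'$ be its last cell. Let $p''$ be the last cell of $P_{st}$ at $d$.

A switch for $t$ that enters $\eta$ by $e_s$ and leaves by $f$ changes the label of $f$ to $td$. This is complementary to the label of $e_t$, so $\eta$ becomes divisible. By (S1), $R$ and $P_{st}$ therefore share no cell except $\eta$.

Switch the path from $p''$ through $\eta$ to $p'$. As in Claim 2, it has no inner bend and the merged cell is indivisible. In particular $p'$ and $p''$ have depth one. All exit labels of $R$ are $d$, so before the switch $p'$ has the labels $abc$ and $d$.

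Let $Y$ be the exit label of $P_{st}$ just before $p''$. It contains $t$, and by (M2) it contains $d$. Hence the label of $e_s$ contains $d$, which gives type (II) and $s=a$. The cell $p''$ consists of its entry, a dummy of $d$, and half-edges whose labels partition $Y\setminus\{d\}$. None of these has label $t$, since after the switch it would form a cell together with $p'$. Thus $Y=bcd$, and $p''$ has the labels $a,d,bc$.

This holds for both $t=b$ and $t=c$. No cell has two labels $bcd$, so the two paths coincide as stated. Claim 3 follows.

We now apply Lemma 2.3, choosing a path within each of the six walks in $M$. If the situation of Claim 3 does not arise, we delete the first edge of each walk and take $R_0=\{h\}$.

If it does arise, let $R_0$ consist of the nodes of the common part from $\eta$ to $p''$, and start $P_{ab}$ and $P_{ac}$ just after $p''$. The shortened paths avoid $d$. They also avoid the rest of $R_0$, for otherwise $D_a$ would have a closed trail through an edge labelled $bcd$, contrary to (3.1). The other four paths, without their first edges, avoid $R_0$ by Claims 1 and 2.

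In both cases Lemma 2.3 gives a Steiner wheel, a contradiction. □

**Corollary 3.3.** *If $|S|\le4$ and $G$ has no Steiner wheel, then* DSTP$(G,S)=$ BCR$(G,S)$.

**Proof.** Let $x\in$ BCR$(G,S)$ be rational. For a suitable $k$, Theorem 1.2 applies to the graph with $kx(e)$ copies of each edge. Then $x$ dominates the average of $k$ Steiner trees. □

## 4. Graphs with no adjacent Steiner nodes

We will reduce case (b) to the following special case.

**Proposition 4.1.** *If no two Steiner nodes are adjacent and $G$ has no Steiner wheel, then* DSTP$(G,S)=$ BCR$(G,S)$.

For $x\in\mathbb R^E_+$ and $y\in[0,1]^V$, put $g(U)=y(U)-x(E(U))$. Let $\mathcal Q(G,S)$ be the polytope of pairs $(x,y)$ such that

$$y(t)=1\ \ (t\in S),\qquad g(V)=1,\qquad g(U)\ge1\ \ (U\cap S\ne\emptyset).$$

For the graphs considered here, this is the node-variable relaxation of [13], and its integer points are the Steiner trees. Goemans and Myung [14] show that it has the same optimum as BCR$(G,S)$ for all nonnegative edge weights.

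Since every edge meets $S$, a subdivision of $K_4$ with three Steiner branch nodes gives a Steiner wheel. It suffices to prove that $\mathcal Q(G,S)$ is integral when there is no such subdivision. Take a counterexample minimizing $|E|+|V\setminus S|$, with a fractional extreme point $(x,y)$.

We have $x>0$ and $0<y(v)<1$ at every Steiner node. Otherwise we could delete an edge, delete a node, or make a node a terminal. There is a Steiner node, because the spanning tree polytope is integral [10]. No Steiner node $v$ is a cut node, as this would give $g(V)\ge2-y(v)$. No terminal is a cut node, as we could then decompose $(x,y)$ into trees on both sides and combine them.

A *theta* consists of three internally disjoint paths between two *branch nodes*. The next proof uses composition along two nodes, as in [13,16].

**Lemma 4.2.** *A theta in $G$ with two Steiner branch nodes contains no other Steiner node.*

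**Proof.** Let $v,w$ be the branch nodes, let $s$ be another Steiner node of the theta, and let $C$ be the cycle of the theta avoiding $s$. We use Menger's theorem in the form of [18]. Either there are three paths from $s$ to $C$, disjoint except at $s$, whose ends include $v$ and $w$, or two nodes $a,b\neq s$ separate $s$ from $C$. The first alternative gives an excluded subdivision.

In the second, let $G_1=(V_1,E_1)$ be formed by the edges meeting the component of $G-\{a,b\}$ that contains $s$. Let $G_2=(V_2,E_2)$ be formed by the other edges. Put $g_i(U)=y(U)-x(E_i\cap E(U))$ and $\sigma_i=g_i(V_i)-1\ge0$. Then

$$\sigma_1+\sigma_2=y(a)+y(b)-1.$$

Obtain $G_i'$ from $G_i$ by adding a new terminal $u$ adjacent to $a$ and $b$. This instance is smaller and has no excluded subdivision. Extend $x$ so that

$$x(a,u)+x(b,u)=1+\sigma_i,\qquad 0\le x(a,u)\le y(a),\qquad 0\le x(b,u)\le y(b).$$

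The resulting point lies in the polytope of $G_i'$. Indeed, if $a,b\in U\subseteq V_i$, its value on $U\cup\{u\}$ is $g_i(U)-\sigma_i=g(U\cup V_{3-i})$. For the other sets containing $u$, use the upper bounds above and $g_i(U)\ge\max_{z\in U}y(z)$.

By minimality, this point is the mean of a random Steiner tree. Deleting $u$ leaves a forest of one of four kinds. It contains $a$ but not $b$, or $b$ but not $a$, or both in different components, or both in one component. The respective probabilities are $1-y(b)$, $1-y(a)$, $\sigma_i$ and $\sigma_{3-i}$.

Couple the two sides by matching equal kinds in the first two cases and opposite kinds in the last two. The union is a random Steiner tree of $G$ with mean $(x,y)$, a contradiction. □

Call $U$ *tight* if it meets $S$ and $g(U)=1$. A tight set induces a connected graph with no Steiner cut node. Suppose two tight sets share a terminal. By submodularity, their union and intersection are tight, and no edge joins their two differences.

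Let $\mathcal L$ be a maximal family of tight sets in which any two that share a terminal are nested. It contains $V$ and all terminal singletons. By the usual uncrossing argument, its equations span those of all tight sets.

The *children* of $U\in\mathcal L$ are the maximal members properly contained in $U$. No two of them share a terminal or an edge. Call $U$ *full* if $|U|\ge2$ and every edge of $E(U)$ lies in a child. If a full set $U$ has $p$ children and $v$ lies in $m_U(v)$ of them, then

$$\sum_{v\in U}(m_U(v)-1)\,y(v)=p-1. \tag{4.1}$$

The nodes with $m_U(v)\ge2$ are *active in $U$*, and they are Steiner nodes. Since $G[U]$ has no Steiner cut node, each child contains at least two active nodes.

**Lemma 4.3.** *Let $U_1$ be a child of a full set $U$. Any two active nodes of $U$ are joined by a path with interior in $U\setminus U_1$, and lie on a common cycle of $G[U]$.*

**Proof.** Let $A_1,\dots,A_q$ be the components of $G[U\setminus U_1]$. For the first assertion we show that every active node is in $A_1$ or adjacent to it. This is clear if $q=1$, so let $q\ge2$.

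Since $\sum_jg(U_1\cup A_j)=q$, the set $U_1\cup A_1$ is tight. By maximality of $\mathcal L$, another child $U_2$ has a terminal in $A_1$ and is not contained in $U_1\cup A_1$. Let $Z=U_1\cap U_2$, and let $Z'$ consist of the nodes of $Z$ adjacent to $A_1$.

The sets $(U_2\cap A_1)\cup Z'$ and $U_2\setminus A_1$ both contain terminals. They cover the edges of $U_2$ and meet in $Z'$, so $1=g(U_2)\ge2-y(Z')$. On the other hand, $1\le g(U_1\cup U_2)\le2-y(Z)$. Hence $Z'=Z$ and $U_1\cup U_2$ is tight. Maximality gives $U=U_1\cup U_2$, so $Z$ is the set of active nodes, as required.

The first assertion, applied to every child, shows that no terminal separates two active nodes in $G[U]$. No Steiner node does either, which proves the second assertion. □

**Proof of Proposition 4.1.** The equations (4.1) determine $y$. Indeed, a perturbation of $y$ satisfying them extends to one preserving all equations of $\mathcal L$. To extend it, go upwards through $\mathcal L$ and adjust, where one exists, an edge that lies in no child.

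Choose a minimal nonempty set $N$ of Steiner nodes such that $|N|$ independent equations (4.1) involve only nodes of $N$. Each equation involves at least two nodes, and if it involves exactly two, its coefficients are equal. So $|N|\ge3$.

By nonsingularity, we can match each $v\in N$ with a distinct equation involving it. Draw arcs from $v$ to the other nodes of that equation. By minimality of $N$, this digraph is strongly connected. It therefore has a directed cycle of length at least three, or two 2-cycles with a common node. Either gives a cycle of length at least six in the incidence graph of nodes and equations.

We thus have distinct full sets $U^0,\dots,U^{l-1}$ and distinct nodes $v_1,\dots,v_l$, with $l\ge3$. Here $v_1,v_l$ are active in $U^0$, and $v_i,v_{i+1}$ are active in $U^i$ for $i\ge1$. Number the cycle so that $U^0$ is minimal among these sets. For $i\geq1$, use Lemma 4.3 to define a subgraph $H_i$ of $G[U^i]$.

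- If $U^i\supset U^0$, it is a path from $v_i$ to $v_{i+1}$ whose interior avoids the child containing $U^0$.
- Otherwise it is a cycle through $v_i$ and $v_{i+1}$.

No $H_i$ contains a terminal of $U^0$. The sets containing $U^0$ form a chain, so no two of the paths $H_i$ share a terminal.

Let $P$ be a path from $v_1$ to $v_l$ in $\bigcup H_i$. We claim that $P$ can be chosen with an inner Steiner node. Suppose it has none. If it used only edges of the paths $H_i$, it would lie in one of them and have the same ends, contrary to $l\ge3$. So it uses an edge of a cycle $H_i$. Between its first and last nodes on that cycle, reroute it through a node of $\{v_i,v_{i+1}\}\setminus\{v_1,v_l\}$. This proves the claim.

Let $C$ be a cycle of $G[U^0]$ through $v_1$ and $v_l$. It meets $P$ only in Steiner nodes. Together with the part of $P$ from $v_1$ to its next node on $C$, it forms a theta with two Steiner branch nodes. This theta has a third Steiner node, either $v_l$ or an inner node of $P$. This contradicts Lemma 4.2. □

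## 5. Steiner components with three neighbours

**Proof of Theorem 1.1.** By Proposition 2.2 and Corollary 3.3, only sufficiency in case (b) remains. Fix weights $w\ge0$, and let $H$ be a component of $G-S$ with at least two nodes. We replace $H$ by at most one node so that no Steiner wheel is created, the integer optimum does not decrease, and the optimum of the relaxation does not increase. Repeating this and applying Proposition 4.1 proves the theorem.

Let $H^+$ be formed by the edges meeting $H$. Scale a rational optimum of the relaxation to a graph with a $k$-system, and pass to a minimal subgraph $M$. Suppose first that $H$ has three neighbours $t_1,t_2,t_3$, and write $D_i$ for $D_{t_i}$.

*Decomposition of $M$ on $H^+$.* Let $(h,v)$ be an edge of $M$ in $H^+$. By (M3), it is blocked at $h$ for some terminal $q$. By (M2), $U_q(h)$ contains a path from $q$ to $h$, and hence contains some $t_i$. By (M4), the edge is blocked for $t_i$.

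This holds at both ends, so exactly one of $D_1,D_2,D_3$ disagrees with the other two on this edge. If it is $D_i$, give the edge colour $i$ and direct it as in $D_i$. It is then blocked at its tail for $t_i$ and not for the other two.

At $v\in H$, let $\mu_i(v)$ be the in-degree minus the out-degree in colour $i$. The in-degree of $v$ in $D_i$ equals $\mu_i(v)$ plus the total out-degree in all colours. Hence $\mu_i(v)$ has a value $\mu(v)$ independent of $i$.

If $\mu(v)<0$, an edge of each colour leaves $v$, and Lemma 2.4 applies. Each path $P_{ij}$ avoids the two neighbours of $H$ other than $t_j$, so it stays in $H$ until its end. This contradicts the last assertion of that lemma. Therefore $\mu\ge0$.

The edges of colour $i$ form an acyclic digraph. By (M2), none enters $t_i$ or leaves another terminal. They decompose into paths from $t_i$, of which $\mu(v)$ end at each $v\in H$ and the rest end at terminals. So the edges of $M$ in $H^+$ are partitioned into paths between terminals and *tripods*, that is, triples of paths from $t_1,t_2,t_3$ to a common node.

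Replace each of these terminal paths by one edge, and each tripod by a star with its own new centre. The three orientations still satisfy (2.1), so $D_1$ has $k$ arc-disjoint paths to $t_2$ and to $t_3$. A set avoiding $t_1,t_2,t_3$ is still entered by all the arcs that entered its part outside $H$. Thus $D_1$ has $k$ arc-disjoint paths to every other terminal.

*The replacement.* Let $\ell_{ij}$ be the distance from $t_i$ to $t_j$ in $H^+$. Let $\tau$ be the minimum weight of a tree of $H^+$ joining the three terminals. Then

$$\ell_{ij}\le\tau\le\ell_{ij}+\ell_{jm}\quad(\{i,j,m\}=\{1,2,3\}),\qquad 2\tau\ge\ell_{12}+\ell_{13}+\ell_{23}.$$

Take a tree in $H^+$ with leaves $t_1,t_2,t_3$ and centre $s\in H$. If some path of $H^+-s$ joins two of its legs, take a minimal one, and number the terminals so that it joins legs 1 and 2.

Replace $H$ by the node $s$, joined to $t_1,t_2,t_3$ by edges of weights

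$$\tau-\ell_{23},\qquad\tau-\ell_{13},\qquad\ell_{13}+\ell_{23}-\tau.$$

If the extra path exists, also add an edge $(t_1,t_2)$ of weight $\ell_{12}$. If it does not, $s$ separates the three terminals in $H^+$, and the first two weights already sum to $\ell_{12}$.

The new graph arises by deletions and by contractions into terminals, so it has no Steiner wheel. The costs of joining two or three of the terminals are again $\ell_{ij}$ and $\tau$, so the integer optimum does not decrease. Finally, route each tripod and terminal path of $M$ through the replacement at these costs. This preserves the $k$ arc-disjoint paths from $t_1$, so the optimum of the relaxation does not increase.

If $H$ has only two neighbours, the same blocking argument shows that their orientations are opposite and acyclic on $H^+$. The edges of $M$ there form paths between the two terminals, and we replace $H$ by one edge of the shortest-path weight. If $H$ has one neighbour, $M$ has no edge in $H^+$, and we delete $H$. □

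## 6. Concluding remarks

We have shown that the Steiner wheel is the only obstruction to DSTP$(G,S)=$ BCR$(G,S)$ for 2-node connected graphs with at most four terminals, and for those satisfying condition (b). The obstruction can be detected in polynomial time. After guessing $v_1,v_2,v_3$, their nine edges and three terminals, the task is a rooted minor problem of fixed size [20].

The relaxation also gives the multicast rate achievable by network coding in an undirected network [1]. By Corollary 3.3, coding gives no advantage over fractional tree packing when there are at most three receivers and no Steiner wheel.

We have not settled the general case. The proof in Section 3 rests on the short list of indivisible cells for four terminals. The proof in Section 5 rests on replacing a component by one node. We propose the following.

**Conjecture 6.1.** *For any number of terminals, a graph with no Steiner wheel satisfies* DSTP$(G,S)=$ BCR$(G,S)$.

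A Steiner wheel in a 2-node connected graph also prevents the Steiner partition inequalities from describing DSTP$(G,S)$. For those inequalities it is not the only obstruction, as the odd holes of [6,8] show, and we do not characterize here when they suffice.

## References

[1] A. Agarwal, M. Charikar, On the advantage of network coding for improving network throughput, IEEE Information Theory Workshop, 2004.

[2] R. Ahlswede, N. Cai, S.-Y.R. Li, R.W. Yeung, Network information flow, IEEE Trans. Inform. Theory 46 (2000) 1204–1216.

[3] J. Bang-Jensen, A. Frank, B. Jackson, Preserving and increasing local edge-connectivity in mixed graphs, SIAM J. Discrete Math. 8 (1995) 155–178.

[4] J. Byrka, F. Grandoni, V. Traub, The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2, arXiv:2407.19905, 2024.

[5] D. Chakrabarty, N.R. Devanur, V.V. Vazirani, New geometry-inspired relaxations and algorithms for the metric Steiner tree problem, Math. Programming 130 (2011) 1–32.

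[6] S. Chopra, M.R. Rao, The Steiner tree problem I: formulations, compositions and extension of facets, Math. Programming 64 (1994) 209–229.

[7] S. Chopra, M.R. Rao, The Steiner tree problem II: properties and classes of facets, Math. Programming 64 (1994) 231–246.

[8] M. Didi Biha, H. Kerivin, A.R. Mahjoub, Steiner trees and polyhedra, Discrete Appl. Math. 112 (2001) 101–120.

[9] J. Edmonds, Optimum branchings, J. Res. Nat. Bur. Standards 71B (1967) 233–240.

[10] J. Edmonds, Matroids and the greedy algorithm, Math. Programming 1 (1971) 127–136.

[11] A.E. Feldmann, J. Könemann, N. Olver, L. Sanità, On the equivalence of the bidirected and hypergraphic relaxations for Steiner tree, Math. Programming 160 (2016) 379–406.

[12] M.X. Goemans, Arborescence polytopes for series–parallel graphs, Discrete Appl. Math. 51 (1994) 277–289.

[13] M.X. Goemans, The Steiner tree polytope and related polyhedra, Math. Programming 63 (1994) 157–182.

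[14] M.X. Goemans, Y.-S. Myung, A catalog of Steiner tree formulations, Networks 23 (1993) 19–28.

[15] M. Kriesell, S. Mohr, Kempe chains and rooted minors, arXiv:1911.09998, 2019.

[16] F. Margot, A. Prodon, T.M. Liebling, Tree polytope on 2-trees, Math. Programming 63 (1994) 183–191.

[17] P. Paschmanns, V. Traub, The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing, arXiv:2602.19879, 2026.

[18] H. Perfect, Applications of Menger's graph theorem, J. Math. Anal. Appl. 22 (1968) 96–111.

[19] A. Prodon, T.M. Liebling, H. Gröflin, Steiner's problem on two-trees, preprint, 1985.

[20] N. Robertson, P.D. Seymour, Graph minors XIII: the disjoint paths problem, J. Combin. Theory Ser. B 63 (1995) 65–110.

[21] L.S. Shapley, On balanced sets and cores, Naval Res. Logist. Quart. 14 (1967) 453–460.

[22] R. Vicari, Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation, arXiv:2002.07912, 2020.

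[23] X. Yin, Y. Wang, Z. Li, X. Wang, X. Xue, A graph minor perspective to multicast network coding, arXiv:1305.4905, 2013.
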